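\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\NG}{\mathcal{N}_{\Gamma}}

\begin{document}

\title{An All-Floating IETI preconditioner\\ that is uniform in the set of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The All-Floating IETI method imposes interface and boundary conditions by Lagrange multipliers, so its Fast Diagonalization local solvers do not depend on where the body is clamped or glued. We ask whether its rate of convergence can be made independent of this too. With the Dirichlet preconditioner it is not: for a fixed Dirichlet set of positive measure, the condition number can grow almost like $h^{-1/2}$. We use instead an average of inverses of shifted tree matrices. For compressible elasticity on conforming, shape-regular patches with quasi-uniform knots and fixed degree $p$, the condition number is then bounded independently of the mesh-size $h$, the number of patches, the material jumps between patches and the matrix of interface and boundary constraints. There is no logarithmic factor, and the coarse space is still that of the rigid body motions. If each constraint acts at a single node, as for arbitrary clamped, bonded or sliding sets, then in three dimensions the new block has linear cost in the number of interface unknowns, apart from the coarse solve. For such constraints, uniform $C^{p-1}$ splines and sufficiently small $p^2h$, a variant with cost polynomial in $p$ has a bound that is also independent of $p$.
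\vskip 1mm\noindent
\textbf{Keywords:} Isogeometric Analysis, FETI, IETI, preconditioners, Fast Diagonalization, active sets.
\end{abstract}

\section{Introduction}

In Isogeometric Analysis \cite{HCB}, a domain is usually a union of tensor product patches. On one patch, the Fast Diagonalization (FD) method gives a preconditioner that is robust in the mesh-size and in the degree \cite{SaTa}. Several patches can be coupled by tearing and interconnecting (IETI) \cite{KPJT}.

Our starting point is the All-Floating IETI (AF-IETI) method of Bosy, Montardini, Sangalli and Tani \cite{BMST}, which builds on \cite{KW,OS,DHK}. There, all the constraints, Dirichlet conditions included, are collected in a matrix $\m B$. The local problems therefore keep their tensor structure even if the Dirichlet boundary cuts through the face of a patch, as in the sphere test of \cite{BMST}. In fact the same local solvers serve for every $\m B$: for a body clamped on a scattered set, for spot welds, for a partly debonded interface, or for the current active set of a contact problem. This suggests a question. \emph{Can the convergence of AF-IETI be made as insensitive to $\m B$ as its local solvers are, at a cost below that of FD?}

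The original method does not have this property. For each $\theta<1/2$ we exhibit a fixed Dirichlet set for which its condition number is at least $ch^{-\theta}$ (Proposition~\ref{p:lower}). The answer is nevertheless positive. Changing only the multiplier block, we obtain a condition number that is bounded by one constant for all $\m B$ and all $h$ (Theorem~\ref{t:main}). We assume quasi-uniform knots, shape-regular patches and a compressible material and, as in \cite{BMST}, the constant depends on $p$. On conforming patches with nodal constraints, the block is set up and applied in linear time in three dimensions, apart from the coarse solve (Proposition~\ref{p:cost}). For nodal constraints and uniform $C^{p-1}$ splines with $p^2h$ small enough, a more expensive variant removes the dependence on $p$ (Theorem~\ref{t:p}).

The idea is to replace the inverse of the interface energy by a matrix $\m T$ made of indicator functions of nested boxes. Then $\m B\m T\m B^T$ can be inverted exactly, whatever the nodal constraints are. One family of boxes is not enough, because the Haar system is not a Riesz basis in $H^{\pm1/2}$ \cite{Osw}. We therefore average the inverses over all diagonal shifts of the boxes. Each shift produces a displacement that satisfies the constraints but is rough across its own cuts. The mean of these displacements still satisfies the constraints, and it has the right energy. Different shifts share their fine levels, which makes the average cheap.

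The known bounds for one-level and all-floating FETI have the form $C(1+\log(H/h))^2$ and concern constraints on whole faces \cite{KW,OS,Pech,TW}. The same is true of the two-dimensional IETI-DP theory \cite{ScTa,MSSTT,TT}, whose constants grow with $p$. Thus Theorem~\ref{t:main} improves on these bounds already for standard constraints. For contact problems, the theory in \cite{DKSV} covers every active set, but it rests on a bound of order $H/h$ for the unpreconditioned dual operator; see \cite{Lee} for active set methods with FETI-type preconditioners. Spectral coarse spaces \cite{SR} give uniform bounds at the price of local eigenproblems and a larger coarse problem. Block diagonally dominant matrices can be solved in nearly linear time by randomized elimination \cite{KLPSS}. We know of no earlier explicit FETI preconditioner with a bound that is uniform in both the mesh and the constraints.

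Our tools have precedents in other fields. Averaging over translated dyadic grids is the device of Garnett and Jones for BMO \cite{GJ}, and is related to probabilistic tree embeddings \cite{Bar} and cycle spinning \cite{CD}. Elimination along a tree is the multiscale Kalman recursion of \cite{CWB}.

Sections~\ref{s:prel} and~\ref{s:model} fix the setting. Section~\ref{s:af} recalls AF-IETI and reduces its analysis to one spectral estimate. Section~\ref{s:mult} contains the counterexample, the new preconditioners and their analysis, and Section~\ref{s:con} lists what remains open.

\section{Preliminaries}\label{s:prel}

\subsection{B-splines}

Let $\widehat b_i$ be the B-splines of degree $p\ge1$ on an open knot vector in $[0,1]$, with interior multiplicities at most $p$, and let $\zeta_i$ be their Greville abscissae. For $u=\sum_iu_i\widehat b_i$, the derivative $u'$ is a spline of degree $p-1$ with coefficients $(u_i-u_{i-1})/(\zeta_i-\zeta_{i-1})$. We use de Boor's stability estimate \cite[Theorem 4.41]{Sch}: for an absolute constant $C_1$,
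\begin{equation}\label{e:deboor}
|u_i|\le C_1^{p+1}\,|\mathrm{supp}\,\widehat b_i|^{-1/2}\,\|u\|_{L^2(\mathrm{supp}\,\widehat b_i)}.
\end{equation}
On $\hO=[0,1]^d$, $d\in\{2,3\}$, we use tensor products and attach each coefficient to its Greville point. Distances in $\hO$ are measured in the maximum norm.

\subsection{Multi-patch domains}

The body is a union of non-overlapping patches $\Omega^{(k)}=\F^{(k)}(\hO)$ of diameter $H^{(k)}$. The components of $\F^{(k)}$ belong to the spline space of the patch. The Lam\'e coefficients $\mu_k>0$ and $\lambda_k$ are constant on each patch.

\begin{ass}\label{a:1}
There are $\alpha\in(0,1]$ and $h\le1/2$ such that:
\begin{enumerate}
\item[(i)] every non-empty knot span has length between $\alpha h$ and $h$;
\item[(ii)] $\alpha H^{(k)}|\eta-\eta'|\le|\F^{(k)}(\eta)-\F^{(k)}(\eta')|\le\alpha^{-1}H^{(k)}|\eta-\eta'|$ for $\eta,\eta'\in\hO$;
\item[(iii)] $0\le\lambda_k\le\mu_k/\alpha$;
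\item[(iv)] two distinct closed patches are disjoint or meet in a common vertex, edge or face, on which the knots match and $(\F^{(l)})^{-1}\circ\F^{(k)}$ agrees with a symmetry of $\hO$; no point lies in more than $1/\alpha$ patches.
\end{enumerate}
\end{ass}

Here $h$ is the parametric mesh-size, so $1/h$ plays the role of the usual ratio $H/h$. The \emph{interface coefficients} are those whose Greville point lies on $\partial\hO$, and $\NG$ is their total number. The images of these points are the \emph{nodes}. Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $\alpha$. A subscript $p$ indicates that they also depend on $p$.

\section{Model problem and its discretization}\label{s:model}

A vector $\m w$ collects the coefficients of one vector-valued spline $\widehat w^{(k)}$ per patch, with no coupling between patches. With $w^{(k)}=\widehat w^{(k)}\circ(\F^{(k)})^{-1}$, the stiffness matrix is given by
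\[
\m w^T\m A\m w=\sum_k\int_{\Omega^{(k)}}\Big(2\mu_k\,\varepsilon(w^{(k)}):\varepsilon(w^{(k)})+\lambda_k(\nabla\cdot w^{(k)})^2\Big)\,dx .
\]
Given a load $\m f$, we minimize $\frac12\m w^T\m A\m w-\m f^T\m w$ subject to $\m B\m w=\m 0$.

We call $\m B$ \emph{admissible} if it involves only interface coefficients, has full row rank, and $\ker\m A\cap\ker\m B=\{\m 0\}$. We write $\m B_\Gamma$ for its restriction to the interface coefficients. An admissible $\m B$ is \emph{nodal} if each row involves only the coefficients of one node. A row may then clamp a component, glue two patches, or prescribe the normal displacement or the normal gap. The usual AF-IETI matrix on conforming patches is nodal. No regularity is required of the set of constrained nodes.

The columns of $\m R$ form a basis of $\ker\m A$, consisting of the rigid body motions of the individual patches. Set $\rho_k=\mu_k(H^{(k)})^{d-2}$ and
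\[
\|\m w\|_{\m K}^2=\m w^T\m K\m w:=\sum_k\rho_k\|\widehat w^{(k)}\|^2_{H^1(\hO)} .
\]
Korn's second inequality holds uniformly on the patches, since they are John domains with uniform constants \cite{ADM}. With Poincar\'e's inequality and a change of variables, it gives
\begin{equation}\label{e:korn}
\m w^T\m A\m w\simeq\min_{\m c}\|\m w-\m R\m c\|_{\m K}^2 .
\end{equation}

\section{All-Floating IETI method}\label{s:af}

Let $\m G=\m B\m R$, and let $\mathcal P_u$ and $\mathcal P_\chi$ be the orthogonal projections onto $\mathrm{range}(\m A)$ and $\ker(\m G^T)$. The method of \cite[Section 4]{BMST} applies MINRES on $\mathrm{range}(\m A)\times\ker(\m G^T)$, with matrix and preconditioner
\[
\mathcal A=\begin{bmatrix}\m A&(\mathcal P_\chi\m B)^T\\ \mathcal P_\chi\m B&\m 0\end{bmatrix},\qquad
\mathcal B^{-1}=\begin{bmatrix}\mathcal P_u\m P_A^{-1}\mathcal P_u&\\&\mathcal P_\chi\m P_S\mathcal P_\chi\end{bmatrix}.
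\]
All inverses are taken on these subspaces. The condition number $\kappa(\mathcal B^{-1}\mathcal A)$ is the ratio of the largest to the smallest modulus of an eigenvalue. The squares of these two moduli are the extreme values of
\begin{equation}\label{e:ray}
(\mathcal A\m z)^T\mathcal B^{-1}(\mathcal A\m z)\,/\,\m z^T\mathcal B\m z .
\end{equation}

We keep the FD local solvers of \cite{BMST}, with the mass term weighted by $\mu_k$. That is, $\m P_A$ is block-diagonal with blocks $(H^{(k)})^{d-2}(\widehat{\m A}^{(k)}+\mu_k\widehat{\m M}^{(k)})$, where $\widehat{\m M}^{(k)}$ is the mass matrix on $\hO$ and $\widehat{\m A}^{(k)}$ represents
\[
\sum_{l=1}^d\Big(\mu_k|\widehat w_l|^2_{H^1(\hO)}+(\mu_k+\lambda_k)\|\partial_l\widehat w_l\|^2_{L^2(\hO)}\Big).
\]
Thus $\m P_A\simeq\m K$. The inverse of the first block of $\mathcal B^{-1}$ has the quadratic form $\min_{\m c}(\m w-\m R\m c)^T\m P_A(\m w-\m R\m c)$. By \eqref{e:korn},
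\begin{equation}\label{e:first}
\mathcal P_u\m P_A^{-1}\mathcal P_u\simeq\m A^{-1}\quad\text{on }\mathrm{range}(\m A).
\end{equation}
For the second block, what must be approximated is the least energy needed to produce a given constraint residual $\m g$, namely
\[
\|\m g\|_{\m B}^2:=\min\{\|\m w\|_{\m K}^2:\ \m B\m w=\m g\}.
\]

\begin{theorem}\label{t:abs}
Let Assumption~\ref{a:1} hold and let $\m B$ be admissible. Let $\m Q$ be symmetric, with
\begin{equation}\label{e:spec}
q_0\|\m g\|_{\m B}^2\le\m g^T\m Q\m g\le q_1\|\m g\|_{\m B}^2\quad\text{for all }\m g,
\end{equation}
where $0<q_0\le1\le q_1$, and choose
\begin{equation}\label{e:PS}
\m P_S=\m Q-\m Q\m G(\m G^T\m Q\m G)^{-1}\m G^T\m Q .
\end{equation}
Then $\kappa(\mathcal B^{-1}\mathcal A)\lesssim q_1/q_0$.
\end{theorem}

\begin{proof}
Let $\m F=\mathcal P_\chi\m B\m A^{-1}(\mathcal P_\chi\m B)^T$ on $\ker(\m G^T)$. For $\m g\in\ker(\m G^T)$,
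\[
\m g^T\m F^{-1}\m g=\min_{\m w\in\mathrm{range}(\m A),\ \mathcal P_\chi\m B\m w=\m g}\m w^T\m A\m w=\min_{\m B\m w=\m g}\m w^T\m A\m w\simeq\min_{\m c}\|\m g-\m G\m c\|_{\m B}^2 .
\]
The second equality follows by adding a rigid motion to $\m w$, and the last step is \eqref{e:korn}. Since $\m g^T\m P_S\m g=\min_{\m c}(\m g-\m G\m c)^T\m Q(\m g-\m G\m c)$, we get $q_0\m F^{-1}\lesssim\m P_S\lesssim q_1\m F^{-1}$ on $\ker(\m G^T)$. Together with \eqref{e:first}, this gives $q_0\mathcal B_0^{-1}\lesssim\mathcal B^{-1}\lesssim q_1\mathcal B_0^{-1}$ for $\mathcal B_0=\mathrm{diag}(\m A,\m F)$. The eigenvalues of $\mathcal B_0^{-1}\mathcal A$ lie in $\{1,(1\pm\sqrt5)/2\}$ \cite{MGW}. Hence \eqref{e:ray} lies between constant multiples of $q_0^2$ and $q_1^2$.
\end{proof}

\section{Preconditioning the Lagrange multipliers}\label{s:mult}

\subsection{The Dirichlet preconditioner}

The choices analyzed in \cite{BMST} are based on $\m P_S=\m B_\Gamma\m S\m B_\Gamma^T$, where $\m S$ is the Schur complement of $\m A$, or of $\widehat{\m A}$, with respect to the interface coefficients. The Dirichlet boundary $\partial\Omega_D$ is there only asked to have positive measure. The next result shows that the polylogarithmic bound of \cite[Theorem 1]{BMST} tacitly needs some regularity of this set. In our example $\m B\m B^T=\m I$, so the scaling of \cite[Remark 1]{BMST} makes no difference.

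\begin{prop}\label{p:lower}
Let $\Omega$ be the unit cube in $\R^3$, taken as one patch with the identity map and uniform $C^{p-1}$ splines of fixed degree. For each $\theta\in(0,1/2)$ there is a closed set $\partial\Omega_D\subset\partial\Omega$ of positive area, independent of $h$, such that both choices of $\m P_S$ above give $\kappa(\mathcal B^{-1}\mathcal A)\ge c\,h^{-\theta}$ for all small $h$, with $c>0$ independent of $h$.
\end{prop}

\begin{proof}
Constants may depend on $p$, $\theta$ and the material. Let $\gamma=\frac1{2\theta}-1>0$, $a_n=n^{-\gamma}$ and
\[
E=\{0\}\cup\bigcup_{n\ge1}[a_{2n},a_{2n-1}],\qquad\partial\Omega_D=E\times[0,1]\times\{0\}.
\]
Let $\mathcal I$ contain the indices of the B-splines that are not identically zero on $E$. By local linear independence, $\m B$ selects the coefficients with index $(i_1,i_2,1)$, $i_1\in\mathcal I$. The $n$-th gap of $E$ has length $\simeq n^{-1-\gamma}$, so at least $ch^{-2\theta}$ gaps contain the support of a B-spline. Hence the number $\nu$ of pairs $\{i,i+1\}$ with exactly one element in $\mathcal I$ satisfies $\nu\gtrsim h^{-2\theta}$.

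Let $\phi_i$ be $(\zeta_i-\frac12)^2$ minus its mean over $i$. Then $\sum_i\phi_i=\sum_i\phi_i\zeta_i=0$ and $\sum_i\phi_i^2\simeq1/h$. Let $\m w$ represent the displacement $(\sum_i\phi_i\widehat b_i(x_2),0,0)$ and let $\m g=\m B\m w$. We have $\m w^T\m A\m w\lesssim1$. The first component of a rigid motion is affine in $(x_2,x_3)$, so $\m G^T\m g=\m 0$.

Let $v$ be any spline with interface coefficients $\m B_\Gamma^T\m g$. Its energy, for $\m A$ or $\widehat{\m A}$, is at least $\mu\|\partial_1v_1\|^2_{L^2(\Omega)}$. Apply \eqref{e:deboor} to $\partial_1v_1$ and keep only the coefficients with $i_3=1$. This gives
\[
\m g^T\m P_S\m g\gtrsim h\,\nu\sum_i\phi_i^2\simeq\nu .
\]
For $\m z=(\mathcal P_u\m w,\m 0)$ we have $\mathcal A\m z=(\m A\m w,\m g)$, so by \eqref{e:first} the quotient \eqref{e:ray} is $\gtrsim\nu$. If $\m w$ is replaced by an interior basis function, then $\m g=\m 0$ and the quotient is $\simeq1$. Therefore $\kappa\gtrsim\nu^{1/2}$.
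\end{proof}

\subsection{Shifted trees}

Fix $J\ge1$ and $\delta=2^{-J}$. The \emph{shifts} are $t\in\{0,\delta,2\delta,\dots,\frac12-\delta\}$, and $\E$ denotes the arithmetic mean over them. For $1\le j\le J$, the \emph{intervals of level $j$} are the connected components of the level sets of
\[
[0,1]\ni s\mapsto\big\lfloor2^j(\min\{s,1-s\}-t)\big\rfloor .
\]
They form partitions of $[0,1]$ that are nested in $j$, are invariant under $s\mapsto1-s$, and depend on $t$ only modulo $2^{-j}$. Each interval has length at most $2^{1-j}$, and none contains both $0$ and $1$. The endpoints other than $0$ and $1$ lie in $\pm t+2^{-j}\Z$. A given point of $\delta\Z$ belongs to this set for a fraction at most $2^{j+1}\delta$ of the shifts. Consequently,
\begin{equation}\label{e:cut}
\E\big[\,1\{s\text{ and }s'\text{ lie in different intervals of level }j\}\,\big]\le2^{j+1}(|s-s'|+\delta).
\end{equation}

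Let $X\subset\partial\hO$ be finite. A \emph{box} of level $j\le J$ is a product of $d$ intervals of level $j$ that meets $X$. The boxes of level $J+1$ are the points of $X$. Let $\mathcal D_{j,t}$ be the set of boxes of level $j$, and let $1_D\in\R^X$ be the indicator of $D$. We define
\[
T_t=\sum_{j=1}^{J+1}s_j^{-1}\sum_{D\in\mathcal D_{j,t}}1_D1_D^T,\qquad s_j=2^{-j(d-2)} .
\]
This matrix is positive definite, and
\begin{equation}\label{e:Et}
\mathcal E_t(u):=u^TT_t^{-1}u=\min\Big\{\sum_js_j\sum_{D\in\mathcal D_{j,t}}c_D^2:\ u=\sum_j\sum_{D\in\mathcal D_{j,t}}c_D1_D\Big\}.
\end{equation}

Now choose $J$ with $h/2<\delta\le h$, and on each patch let $X$ be the set of Greville points on $\partial\hO$. Let $\m T_t$ be block-diagonal, with one block $\rho_k^{-1}T_t$ for each patch $k$ and each displacement component. The operator that we propose to use in \eqref{e:PS} is
\begin{equation}\label{e:Q}
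\m Q=\E\big[(\m B_\Gamma\m T_t\m B_\Gamma^T)^{-1}\big].
\end{equation}

\subsubsection{Fast algorithm}\label{s:fast}

Let $\m B$ be nodal, and fix $t$. Call two boxes of the same level, possibly in different patches, \emph{linked} if their images intersect. This is an equivalence relation. To see it, let $f(D)$ be the smallest face of $\hO$, of any dimension, that meets $D$. It is contained in every face that meets $D$. If $D$ in patch $k$ is linked to $D'$ in patch $l\ne k$, then the symmetry in Assumption~\ref{a:1}(iv) maps $D$ onto $D'$, and so
\[
\F^{(k)}(D\cap f(D))=\F^{(l)}(D'\cap f(D')).
\]
Conversely, boxes for which these non-empty sets agree are linked.

We call the equivalence classes \emph{cells}. A cell has at most one box per patch, and at most $1/\alpha$ boxes in all. Cells are nested, and those of level $J+1$ are the nodes. Every node lies in exactly one cell of each level, and each cell has $O(1)$ children for fixed $p$.

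Let $\m Z$ have one column for each patch $k$ and each direction, equal to $\rho_k^{-1/2}\m B$ times the unit translation of that patch in that direction. Let $\m Z_\cell$ and $\m g_\cell$ be the restrictions of $\m Z$ and $\m g$ to the rows whose node lies in the cell $\cell$. Then $\m Z_\cell$ has at most $d/\alpha$ non-zero columns. For a node $x$, and for a cell $\cell$ of level $j\le J$ with children $\cell'$, define
\[
\m F_x=s_{J+1}^{-1}\m Z_x\m Z_x^T,\qquad\m F_\cell=\mathrm{diag}_{\cell'}(\m F_{\cell'})+s_j^{-1}\m Z_\cell\m Z_\cell^T .
\]
Because $\m B$ is nodal, $\m F_x$ is positive definite, and $\m B_\Gamma\m T_t\m B_\Gamma^T$ is block-diagonal with blocks $\m F_\cell$, where $\cell$ has level $1$. Put $\m N_\cell=\m Z_\cell^T\m F_\cell^{-1}\m Z_\cell$ and $\m z_\cell=\m Z_\cell^T\m F_\cell^{-1}\m g_\cell$. Let $\bar{\m N}_\cell$ and $\bar{\m z}_\cell$ be the sums of these quantities over the children of $\cell$. The Woodbury formula gives
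\begin{equation}\label{e:rec}
\m W_\cell:=(s_j\m I+\bar{\m N}_\cell)^{-1},\qquad\m N_\cell=s_j\m W_\cell\bar{\m N}_\cell,\qquad\m z_\cell=s_j\m W_\cell\bar{\m z}_\cell,
\end{equation}
and $\m g_\cell^T\m F_\cell^{-1}\m g_\cell=\sum_{\cell'}\m g_{\cell'}^T\m F_{\cell'}^{-1}\m g_{\cell'}-\bar{\m z}_\cell^T\m W_\cell\bar{\m z}_\cell$. Only the components that belong to the patches of $\cell$ are needed.

At level $j$, all these quantities depend only on $t$ modulo $2^{-j}$, and there are $2^{J-j}$ residues. Summing over the levels and averaging, we find
\begin{equation}\label{e:form}
\m g^T\m Q\m g=\sum_x\m g_x^T\m F_x^{-1}\m g_x-\sum_{j=1}^J2^{j-J}\sum_{t\bmod2^{-j}}\ \sum_{\cell\text{ of level }j}\bar{\m z}_\cell^T\m W_\cell\bar{\m z}_\cell .
\end{equation}
From now on a cell carries its residue as a label. A cell of level $2\le j\le J$ then has two parents, one for each residue modulo $2^{1-j}$ compatible with its own. The vector $\m Q\m g$ is half the gradient of \eqref{e:form}, and the chain rule yields Algorithm~\ref{al}.

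\begin{algorithm}[H]
\caption{Application of $\m Q$}\label{al}
\begin{algorithmic}[1]
\State Setup: factorize each $\m F_x$, and compute $\m W_\cell$, $\m N_\cell$ by \eqref{e:rec} for $j=J,\dots,1$ and all residues.
\State Compute $\m z_x=\m Z_x^T\m F_x^{-1}\m g_x$, and then $\bar{\m z}_\cell$, $\m z_\cell$ by \eqref{e:rec} for $j=J,\dots,1$ and all residues.
\State For $j=1,\dots,J$, compute $\m q_\cell=\m W_\cell\big(2^{j-J}\bar{\m z}_\cell+s_j\sum_{\cell''\text{ parent of }\cell}\m q_{\cell''}\big)$.
\State Return $(\m Q\m g)_x=\m F_x^{-1}(\m g_x-\m Z_x\m q_\cell)$, where $\cell$ is the cell of level $J$ that contains $x$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{p:cost}
Let Assumption~\ref{a:1} hold and let $\m B$ be nodal. The setup of $\m Q$, the assembly of $\m G^T\m Q\m G$ and one application of $\m Q$ each take $O(\NG)$ operations if $d=3$, and $O(\NG\log(1/h))$ if $d=2$. The constants depend only on $\alpha$ and $p$. The matrix $\m G^T\m Q\m G$ couples only patches that touch.
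\end{prop}

\begin{proof}
Each node and each cell costs $O(1)$. For one residue, a patch has $O(2^{j(d-1)})$ boxes of level $j$. The work per patch is therefore $O(\sum_{j\le J}2^{J-j}2^{j(d-1)})$, which is $O(4^J)$ for $d=3$ and $O(J2^J)$ for $d=2$.

A column of $\m G$ is supported on the nodes of one patch $k$. For this vector, the algorithm only visits the cells of level $1$ that contain a box of patch $k$, and their descendants. These involve only patches that touch patch $k$, of which there are at most $2^d/\alpha$.
\end{proof}

For comparison, one FD solve on all patches takes $O(\NG h^{-2})$ operations.

\subsubsection{Spectral estimates}

Let $\bar X\subset\hO$ be a tensor product grid that contains the vertices of $\hO$ and has all its steps between $\delta/\beta$ and $\beta\delta$, for some $\beta\ge1$. Let $X=\bar X\cap\partial\hO$. In \eqref{e:trace} and in the next two lemmas, constants depend only on $\beta$. For $\bar u\in\R^{\bar X}$, $u\in\R^X$ and $i\in\Z$, set
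\begin{gather*}
\|\bar u\|_1^2=\delta^d\sum_{x\in\bar X}\bar u(x)^2+\delta^{d-2}\sum_{x,y\text{ adjacent}}(\bar u(x)-\bar u(y))^2,\qquad\|u\|_0^2=\delta^{d-1}\sum_{x\in X}u(x)^2,\\
\omega_i(u)^2=2^{id}\delta^{2d-2}\sum_{x,y\in X,\ |x-y|\le2^{-i}}(u(x)-u(y))^2,\qquad\|u\|_{1/2}^2=\|u\|_0^2+\sum_{i\in\Z}\omega_i(u)^2 .
\end{gather*}
The norms $\|\cdot\|_1$ and $\|\cdot\|_{1/2}$ are equivalent to the $H^1(\hO)$ and $H^{1/2}(\partial\hO)$ norms of the piecewise multilinear interpolant. For the second, split the Slobodeckij integral over pairs of boundary elements and use $\sum_{i:\,2^{-i}\ge r}2^{id}\simeq r^{-d}$. The trace theorem and the finite element extension theorem \cite[Chapter 4]{TW} thus give
\begin{equation}\label{e:trace}
\|u\|_{1/2}\simeq\min\{\|\bar u\|_1:\ \bar u|_X=u\}.
\end{equation}
We also note that, for $\delta\lesssim r\lesssim1$, the number of points of $X$ within distance $r$ of a given one is $\simeq(r/\delta)^{d-1}$. The upper bound also holds for larger $r$.

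\begin{lemma}\label{l:trace}
For every shift $t$ and every $u\in\R^X$, we have $\mathcal E_t(u)\lesssim\|u\|_{1/2}^2$.
\end{lemma}

\begin{proof}
Pick a point $x_D\in X$ in each box $D$. If $D$ has level $j\le J$, let $X_D=\{x\in X:|x-x_D|\le2^{-j}\}$; for $j=J+1$, let $X_D=\{x_D\}$. Then $\#X_D\simeq(2^{-j}/\delta)^{d-1}$, and a point lies in a bounded number of the sets $X_D$ of each level.

Let $u_D$ be the mean of $u$ over $X_D$. Put $c_D=u_D$ at level $1$, and $c_D=u_D-u_{D'}$ at level $j\ge2$, where $D'\supset D$ has level $j-1$. The sum $\sum c_D1_D$ telescopes to $u$, and level $1$ contributes $\lesssim\|u\|_0^2$ to \eqref{e:Et}. Points of $X_D$ and $X_{D'}$ are at most $2^{3-j}$ apart. By Jensen's inequality,
\[
s_jc_D^2\lesssim2^{jd}\delta^{2d-2}\sum_{x\in X_D}\ \sum_{y\in X,\ |x-y|\le2^{3-j}}(u(x)-u(y))^2 .
\]
So level $j$ contributes $\lesssim\omega_{j-3}(u)^2$.
\end{proof}

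The converse of Lemma~\ref{l:trace} holds after averaging. It is essential that the vector may depend on the shift in an arbitrary way.

\begin{lemma}\label{l:avg}
For every family $u_t\in\R^X$, we have $\|\E u_t\|_{1/2}^2\lesssim\E\,\mathcal E_t(u_t)$.
\end{lemma}

\begin{proof}
Take the optimal representations in \eqref{e:Et}, written as $u_t=\sum_ju_{j,t}$ with $u_{j,t}=\sum_{D\in\mathcal D_{j,t}}c_{D,t}1_D$. Put
\[
u_j=\E u_{j,t},\qquad e_{j,t}^2=s_j\sum_{D\in\mathcal D_{j,t}}c_{D,t}^2,\qquad e_j^2=\E e_{j,t}^2,
\]
so that $\sum_je_j^2=\E\,\mathcal E_t(u_t)$. We claim that
\begin{equation}\label{e:claim}
\|u_j\|_0^2\lesssim2^{-j}e_j^2,\qquad\omega_i(u_j)^2\lesssim2^{-|i-j|}e_j^2 .
\end{equation}
The lemma follows from \eqref{e:claim} by the triangle inequality in $j$ and Young's convolution inequality.

A box of level $j$ contains $\lesssim(2^{-j}/\delta)^{d-1}$ points, which gives the first bound. For the second we may assume $2^{-i}\ge\delta/\beta$, since otherwise $\omega_i=0$. Counting points gives $\omega_i(u_j)^2\lesssim2^i\|u_j\|_0^2\lesssim2^{i-j}e_j^2$. This settles the case $i\le j$. It also settles the case $j=J+1$, where $2^{i-j}\le\beta$.

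Now let $j\le J$ and $i>j$. If $|x-y|\le2^{-i}$, then by \eqref{e:cut} the points $x$ and $y$ lie in different boxes of level $j$ for a fraction $\lesssim2^{j-i}$ of the shifts. For all other shifts, $u_{j,t}(x)=u_{j,t}(y)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{e:gain}
\omega_i(u_j)^2\lesssim2^{j-i}\,\E\,\omega_i(u_{j,t})^2 .
\end{equation}

Fix $t$ and a box $D=I_1\times\dots\times I_d$ of level $j$. We count the pairs $x\in X\cap D$, $y\in X\setminus D$ with $|x-y|\le2^{-i}$. Suppose that $x_l\in\{0,1\}$. Then, for some $n\ne l$, the coordinate $x_n$ is within $2^{-i}$ of an endpoint of $I_n$. Otherwise $y_n$ would be interior to $I_n$ for all $n\ne l$; since $y\in\partial\hO$ and $|x-y|<1$, this would force $y_l=x_l$ and hence $y\in D$. There are thus $\lesssim(2^{-i}/\delta)(2^{-j}/\delta)^{d-2}$ choices of $x$, and for each of them $\lesssim(2^{-i}/\delta)^{d-1}$ choices of $y$. The number of pairs is $\lesssim2^{-id}\delta^{2-2d}s_j$.

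A pair of points in different boxes $D,D'$ contributes at most $2c_{D,t}^2+2c_{D',t}^2$ to the sum that defines $\omega_i(u_{j,t})^2$. Therefore $\omega_i(u_{j,t})^2\lesssim e_{j,t}^2$, and \eqref{e:gain} completes the proof of \eqref{e:claim}.
\end{proof}

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:1}, there is a constant $C$, depending only on $\alpha$ and $p$, with the following property. For every admissible $\m B$, the operator \eqref{e:Q} satisfies
\[
C^{-1}\|\m g\|_{\m B}^2\le\m g^T\m Q\m g\le C\|\m g\|_{\m B}^2\quad\text{for all }\m g,
\]
and AF-IETI with the block \eqref{e:PS} satisfies $\kappa(\mathcal B^{-1}\mathcal A)\le C$.
\end{theorem}

\begin{proof}
Consecutive Greville abscissae differ by an amount between $\alpha h/p$ and $h$, so the Greville points form a grid as above with $\beta=2p/\alpha$. By \eqref{e:deboor}, applied to a spline and to its first derivatives, the $H^1(\hO)$ norm of a spline is $\simeq_p$ the norm $\|\cdot\|_1$ of its coefficients. The reverse inequalities follow because the B-splines are a non-negative partition of unity.

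Write $u_l^{(k)}$ for the part of an interface vector $\m u$ that belongs to patch $k$ and component $l$. By \eqref{e:trace}, and by the definition of $\m Q$,
\[
\|\m g\|_{\m B}^2\simeq_p\min_{\m B_\Gamma\m u=\m g}\sum_{k,l}\rho_k\|u_l^{(k)}\|_{1/2}^2,\qquad
\m g^T\m Q\m g=\E\min_{\m B_\Gamma\m u=\m g}\sum_{k,l}\rho_k\,\mathcal E_t(u_l^{(k)}).
\]
Inserting the minimizer of the first problem into the second, Lemma~\ref{l:trace} gives $\m g^T\m Q\m g\lesssim_p\|\m g\|_{\m B}^2$. Conversely, let $\m u_t$ be the minimizer of the second problem for the shift $t$. Then $\m B_\Gamma\,\E\m u_t=\m g$, and Lemma~\ref{l:avg}, applied on each patch to each component, gives $\|\m g\|_{\m B}^2\lesssim_p\m g^T\m Q\m g$. Theorem~\ref{t:abs} concludes the proof.
\end{proof}

\begin{rmk}
This proof uses neither Assumption~\ref{a:1}(iv) nor the nodal structure of $\m B$. The bound therefore also covers nested and mortar couplings, although Algorithm~\ref{al} does not apply to them.
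\end{rmk}

\subsection{Robustness with respect to the degree}

The degree enters Theorem~\ref{t:main} through the comparison of a spline with its coefficients, and this comparison is exponentially ill-conditioned in $p$. We now avoid it by stopping the trees at a coarser level and treating the finer scales exactly, on small overlapping windows.

\begin{ass}\label{a:2}
All knot vectors are uniform, with simple interior knots, and $\delta=2^{-J}$ satisfies $C_0p^2h\le\delta\le1/2$. Here $C_0$ is the absolute constant fixed in Lemma~\ref{l:mult}.
\end{ass}

Let $\chi_a=a^{-1}1_{[-a/2,a/2]}$ and define
\[
\varphi=\chi_1*\chi_{1/8}*\chi_{1/8}*\underbrace{\chi_{1/(4p)}*\dots*\chi_{1/(4p)}}_{p\text{ times}} .
\]
This function is even and supported in $[-\frac34,\frac34]$, and its integer translates sum to one. For $y\in\delta\Z\cap[0,1]$, let $\Theta_y$ be the operator that multiplies the coefficient of $\widehat b_i$ by $\varphi((\zeta_i-y)/\delta)$. Then $\sum_y\Theta_y$ is the identity. Let $I_y=[y-2\delta,y+2\delta]\cap[0,1]$.

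\begin{lemma}\label{l:mult}
There are absolute constants $C_0$ and $C$ such that, under Assumption~\ref{a:2}, for every univariate spline $u$ the function $\Theta_yu$ is supported in $[y-\delta,y+\delta]$, and
\[
\|\Theta_yu\|_{L^2(0,1)}\le C\|u\|_{L^2(I_y)},\qquad\|(\Theta_yu)'\|_{L^2(0,1)}\le C\big(\|u'\|_{L^2(I_y)}+\delta^{-1}\|u\|_{L^2(I_y)}\big).
\]
\end{lemma}

\begin{proof}
We may take $h$ to be the knot spacing, and we put $L=\delta/h\ge C_0p^2$. For $C_0\ge64$ we have $(p+3)h\le\delta/16$, which gives the claim on the support. In Steps 1--3 we work on $\R$, with the cardinal B-splines $b_{i,r}$ of degree $r\in\{p-1,p\}$ on $h\Z$.

\emph{Step 1: the Gram matrix.} The Gram matrix $M$ of the $b_{i,r}$ is a Toeplitz matrix with symbol $h\,m_r$, where
\[
m_r(\xi)=\sum_{n\in\Z}\sigma(\xi+2\pi n)^{2r+2},\qquad\sigma(z)=\frac{\sin(z/2)}{z/2}=\int_{-1/2}^{1/2}e^{\mathrm izs}\,ds .
\]
For $\xi\in[-\pi,\pi]$ we have $|\sigma(\xi+2\pi n)|\le\sigma(\xi)$, $2/\pi\le\sigma(\xi)\le1$ and $\sum_n\sigma(\xi+2\pi n)^2=1$. Hence $\sigma^{2r+2}\le m_r\le\sigma^{2r}$ on this interval, and
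\begin{equation}\label{e:m1}
(2/\pi)^{2p+2}\le m_r\le1,\qquad m_{p-1}\le(\pi/2)^4m_p .
\end{equation}
If $|\mathrm{Im}\,z|\le1$, then $|\sigma'(z)|\le1/2$, and Parseval's identity gives $\sum_n|\sigma(z+2\pi n)|^2\le e$. So, for such $z$ and $\xi\in[-\pi,\pi]$,
\begin{equation}\label{e:m2}
|m_r(\xi+z)|\le e\,(\sigma(\xi)+|z|/2)^{2r}\le7e^{2p|z|}m_r(\xi).
\end{equation}
The Schwarz lemma on $|z|\le1/p$ now gives $|m_r(\xi+z)-m_r(\xi)|\le53p|z|\,m_r(\xi)$. Thus $1/m_r$ is analytic, and bounded by $2(\pi/2)^{2p+2}$, for $|\mathrm{Im}\,z|\le1/(106p)$. Its Fourier coefficients decay accordingly:
\begin{equation}\label{e:decay}
|(M^{-1})_{ij}|\le2h^{-1}(\pi/2)^{2p+2}e^{-|i-j|/(106p)} .
\end{equation}

\emph{Step 2: multipliers.} Multiplying the $n$-th coefficient by $e^{\mathrm in\eta/L}$, $\eta\in\R$, translates the Fourier series of the coefficients by $\eta/L$. By \eqref{e:m1} and \eqref{e:m2}, this operation has $L^2$ norm at most
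\[
N(\eta)=\min\{\sqrt7\,e^{p|\eta|/L},\ (\pi/2)^{p+1}\}.
\]
The Fourier transform of $\varphi$ is $\sigma(\eta)\sigma(\eta/8)^2\sigma(\eta/(4p))^p$. For $|\eta|\le16p$ we have $N(\eta)\le\sqrt7\,e$, and for $|\eta|\ge16p$ we have $|\sigma(\eta/(4p))|\le1/2$. Hence $N(\eta)|\sigma(\eta/(4p))|^p\le\sqrt7\,e$ for all $\eta$.

Let $\vartheta_n=\varphi(n/L-a)$ with $a\in\R$. By Fourier inversion, multiplication of the coefficients by $\vartheta_n$ has $L^2$ norm at most $C\int|\sigma(\eta)|\sigma(\eta/8)^2d\eta\le C$. For the multiplier $(\vartheta_n-\vartheta_{n-1})/h$, the integrand gains a factor at most $|\eta|/\delta$, so the norm is at most $C/\delta$.

\emph{Step 3: localization.} For $0<a\le1$ write $I(a)=[y-a\delta,y+a\delta]$. Let $\Lambda$ be the set of indices $i$ with $\mathrm{supp}\,b_{i,r}\subset I(13/16)$. We show that, for every cardinal spline $u$, there is a cardinal spline $\tilde u$ with the same coefficients on $\Lambda$ and
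\begin{equation}\label{e:loc}
\|\tilde u\|_{L^2(\R)}\le2\|u\|_{L^2(I(1))}.
\end{equation}
Let $v$ consist of the terms of $u$ that are supported in $I(1)$. Then $v=u$ on $I':=I(15/16)$, and $\|v\|_{L^2(\R)}\le C_1^{p+1}\|u\|_{L^2(I(1))}$ by \eqref{e:deboor} and $m_r\le1$. If $\Pi$ is the $L^2(\R)$ projection onto the cardinal splines, then
\[
v=\Pi(1_{I'}u)+\Pi(1_{\R\setminus I'}v).
\]
The moments of $1_{\R\setminus I'}v$ against the B-splines have $\ell^2$ norm at most $h^{1/2}\|v\|_{L^2(\R)}$, and they vanish at all indices within distance $L/8$ of $\Lambda$. Let $v_\Lambda$ consist of the terms of $\Pi(1_{\R\setminus I'}v)$ with index in $\Lambda$. By \eqref{e:decay} and Schur's test,
\[
\|v_\Lambda\|_{L^2(\R)}\le C\,p\,(\pi/2)^{2p+2}e^{-L/(848p)}\,C_1^{p+1}\|u\|_{L^2(I(1))} .
\]
Since $L\ge C_0p^2$, we can fix $C_0$ so that the factor on the right is at most $1$ for all $p$. Then $\tilde u=\Pi(1_{I'}u)+v_\Lambda$ satisfies \eqref{e:loc}.

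\emph{Step 4: conclusion.} Let $0<y<1$, so that $I(1)\subset[0,1]$. The spline $u$ is the restriction of a cardinal spline. The weights $\vartheta_i=\varphi((\zeta_i-y)/\delta)$ vanish on the B-splines with repeated knots, so $\Theta_y$ acts as the multiplier of Step 2. All coefficients that enter $\Theta_yu$ or the formula below have indices in the corresponding set $\Lambda$. Steps 2 and 3 give the $L^2$ bound. Moreover,
\[
(\Theta_yu)'=\sum_i\vartheta_i\,\frac{u_i-u_{i-1}}h\,b_{i,p-1}+\sum_i\frac{\vartheta_i-\vartheta_{i-1}}h\,u_{i-1}\,b_{i,p-1}.
\]
Steps 2 and 3, applied to $u'$ with $r=p-1$, bound the first sum by $C\|u'\|_{L^2(I(1))}$. For the second sum, the last inequality in \eqref{e:m1} lets us replace $b_{i,p-1}$ by $b_{i-1,p}$. Steps 2 and 3 with $r=p$ then give the bound $C\delta^{-1}\|u\|_{L^2(I(1))}$.

Finally, $\Theta_0u$ is supported in $[0,\delta]$ and equals $u-\Theta_\delta u$ there. So it obeys the same bounds with the interval $[0,2\delta]=I_0$. The case $y=1$ is symmetric.
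\end{proof}

Let $\bar Y=\delta\Z^d\cap\hO$ and $Y=\bar Y\cap\partial\hO$. For $y\in\bar Y$, define the \emph{window} $O_y=I_{y_1}\times\dots\times I_{y_d}$, the operator $\Theta_y=\Theta_{y_1}\otimes\dots\otimes\Theta_{y_d}$ and the weight $\vartheta_y(x)=\prod_l\varphi((x_l-y_l)/\delta)$. Taking tensor products in Lemma~\ref{l:mult} gives
\begin{equation}\label{e:win}
\|\Theta_yv\|^2_{H^1(\hO)}\lesssim\|v\|_{(y)}^2:=|v|^2_{H^1(O_y)}+\delta^{-2}\|v\|^2_{L^2(O_y)} .
\end{equation}

We call the images of the points of $Y$ \emph{sites}. If $x\in\partial\hO$ and $\vartheta_y(x)\ne0$, then $y$ lies on every face that contains $x$. By Assumption~\ref{a:1}(iv), the weight $\vartheta_y(x)$ of a site $y$ at a node $x$ is therefore the same in all patches that contain $x$. For each node, these weights sum to one.

Let $\m B$ be nodal. For a site $y$, let $\m B_y$, $\m g_y$ and $\m Z_y$ consist of the rows at the nodes $x$ with $\vartheta_y(x)\ne0$. The matrix $\m B_y$ acts on families $\m v_y=(v_y^{(k)})$ of vector-valued splines restricted to the windows of the patches that contain $y$. Let $\m K_y$ be the Gram matrix of $\sum_k\rho_k\|v_y^{(k)}\|_{(y)}^2$. We build the trees on $X=Y$ and define
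\begin{equation}\label{e:Qp}
\m g^T\widetilde{\m Q}\m g=\E\min\Big\{\sum_{k,l}\rho_k\,\mathcal E_t(U_l^{(k)})+\sum_y\m v_y^T\m K_y\m v_y:\ \ \m B_y\big(\m v_y+U(y)\big)=\m g_y\ \text{ for all sites }y\Big\}.
\end{equation}
Here $U_l^{(k)}\in\R^Y$, and $U(y)$ stands for the function that is constant, with value $U^{(k)}(y)$, on the window in patch $k$.

\begin{theorem}\label{t:p}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold and let $\m B$ be nodal. Then $\widetilde{\m Q}$ satisfies \eqref{e:spec} with constants that depend only on $\alpha$. Hence, with $\widetilde{\m Q}$ in \eqref{e:PS}, $\kappa(\mathcal B^{-1}\mathcal A)\le C(\alpha)$, independently of $p$. If $d=3$ and $\delta$ is the smallest value allowed, then $\widetilde{\m Q}$ is set up in $O(p^8\NG)$ operations and applied in $O(p^4\NG)$ operations.
\end{theorem}

\begin{proof}
We use \eqref{e:trace} and Lemmas~\ref{l:trace} and~\ref{l:avg} on the grid $\bar Y$, for which $\beta=1$.

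Let $\m B\m w=\m g$. For $y\in\bar Y$, let $U^{(k)}(y)$ be the mean of $\widehat w^{(k)}$ over $O_y$, and let $v_y^{(k)}=\widehat w^{(k)}-U^{(k)}(y)$. The constraints in \eqref{e:Qp} hold. The windows have bounded overlap, so Poincar\'e's inequality, on windows and on unions of two adjacent windows, gives
\[
\|U^{(k)}\|_1^2+\sum_y\|v_y^{(k)}\|_{(y)}^2\lesssim\|\widehat w^{(k)}\|_{H^1(\hO)}^2 .
\]
By \eqref{e:trace} and Lemma~\ref{l:trace}, $\m g^T\widetilde{\m Q}\m g\lesssim\|\m g\|_{\m B}^2$.

Conversely, let $(U,\m v_y)$ be the mean over $t$ of the minimizers in \eqref{e:Qp}. It satisfies the same constraints. Extend each $U_l^{(k)}$ to $\bar Y$ by \eqref{e:trace}, and put $v_y^{(k)}=0$ for $y\notin Y$. Lemma~\ref{l:avg} and convexity give
\begin{equation}\label{e:last}
\sum_k\rho_k\Big(\|U^{(k)}\|_1^2+\sum_y\|v_y^{(k)}\|_{(y)}^2\Big)\lesssim\m g^T\widetilde{\m Q}\m g .
\end{equation}
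Define $\widehat w^{(k)}=\sum_{y\in\bar Y}\Theta_y\big(U^{(k)}(y)+v_y^{(k)}\big)$. For a row $n$ of $\m B$ at the node $x$, we get $(\m B\m w)_n=\sum_y\vartheta_y(x)\,g_n=g_n$. On a cube $\tau$ of the grid $\bar Y$ with a vertex $y_0$, only the vertices $y$ of $\tau$ contribute, and
\[
\widehat w^{(k)}=U^{(k)}(y_0)+\sum_y\Theta_y\big(U^{(k)}(y)-U^{(k)}(y_0)+v_y^{(k)}\big).
\]
Hence, by \eqref{e:win},
\[
\|\widehat w^{(k)}\|^2_{H^1(\tau)}\lesssim\delta^d|U^{(k)}(y_0)|^2+\sum_y\Big(\delta^{d-2}|U^{(k)}(y)-U^{(k)}(y_0)|^2+\|v_y^{(k)}\|_{(y)}^2\Big).
\]
Summing over $\tau$ and $k$ and using \eqref{e:last}, we obtain $\|\m g\|_{\m B}^2\le\|\m w\|_{\m K}^2\lesssim\m g^T\widetilde{\m Q}\m g$. The bound on $\kappa$ follows from Theorem~\ref{t:abs}.

As for the cost, \eqref{e:Qp} has the structure of Section~\ref{s:fast}, with sites in place of nodes and
\[
\m F_y=\m B_y\m K_y^{-1}\m B_y^T+s_{J+1}^{-1}\m Z_y\m Z_y^T .
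\]
So Algorithm~\ref{al} applies, with the outputs of the different sites added row by row. Let $d=3$ and $L=\delta/h\simeq p^2$. There are $O(\NG L^{-2})$ sites, and each $\m F_y$ has order $O(L^2)$. The windows are boxes, so FD applies $\m K_y^{-1}$ in $O(L^4)$ operations. Thus $\m F_y$ is formed and factorized in $O(L^6)$ operations, and a solve with it takes $O(L^4)$. The cells cost $O(1)$ per site, as in Proposition~\ref{p:cost}.
\end{proof}

\section{Conclusions}\label{s:con}

The all-floating formulation makes the local solvers independent of the constraints. We have shown that, with an average of shifted trees as multiplier block, the bound on the condition number is independent of them too, and contains no logarithm of the mesh-size. In particular, when the set of nodal constraints changes, as in an active set iteration, only the interface factorization and the coarse matrix have to be recomputed, and the same bound holds as long as the body remains fixed by the constraints.

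The results are theoretical, and we report no numerical experiments. We have not tried to optimize the constants, and the value of $C_0$ given by our proof is too large for practical use. Three questions remain open: a linear-cost algorithm for non-matching interfaces, robustness in $p$ for non-uniform knots or for $p^2h$ large, and the treatment of strongly graded knot vectors.

\end{document}
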